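# Implicit ℓ¹-regularization without replay: precise thresholds for sequentially trained positive diagonal networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient flow on a positive diagonal linear network with initialization scale $\alpha$ misses the $\ell^1$-minimizer by an error that vanishes with $\alpha$. We show that this error acts as a memory. A network that is trained to interpolation on one task after another, with all old data discarded, can find a sparse vector that $\ell^1$-minimization cannot recover from any single task.**

We consider independent noiseless Gaussian tasks with $N<d/2$ samples each and a common non-negative $s$-sparse target in $\mathbb R^d$ whose non-zero entries are of comparable size. We let $N,s,d\to\infty$ proportionally and $\alpha\to0$ at any rate, and determine the test error after every fixed number of tasks. Plain sequential training reaches the target after finitely many tasks if and only if $\lim N/s>1$.

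We then let $s/d\to0$, for tasks of size at least of order $s(\log\log(d/s))^3$ and at most a fixed fraction of the $\ell^1$-threshold $2s\log(d/s)$. Plain sequential training needs $\Theta(s\log^2(d/s))$ samples in total. Multiplying all weights by a prescribed scalar between tasks reduces this to $\Theta(s\log(d/s))$. If the non-zero entries are equal, it then matches joint training on all the data, including the constant $2$, up to rounding to a whole task.

## I. Introduction

The theory of implicit regularization describes a trained network by the optimization problem that it approximately solves. For a single training run, the accuracy of this description is what matters. Many networks, however, are trained again on new data, starting from their old weights. One then has to ask whether the part of the weights that the description neglects influences what is learned next.

We study this question for positive diagonal linear networks of depth two. Given $A\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, gradient flow is run on $\|Au^{\odot2}-y\|_{\ell^2}^2$. Suppose that $Ax=y$ has a non-negative solution and that $x=u^{\odot 2}$ starts at a positive vector $\bar x$. Then $x$ converges to the Bregman projection

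$$\operatorname*{arg\,min}_{x\ge0:\,Ax=y}B(x,\bar x),\qquad B(x,\bar x):=\sum_{i=1}^d\Big(x_i\log\frac{x_i}{\bar x_i}-x_i+\bar x_i\Big),$$

see [1]–[3]. For $\bar x=\alpha\mathbb 1$, Matt and Stöger [4], [5] proved that the distance from this point to the $\ell^1$-minimizer, assumed unique, has the exact order $\alpha^{1-\varrho}$. Here $\varrho$ is a null-space constant of the data.

Their lower bound is our starting point. It says that the entries which should be zero have sizes $\alpha^{w_i}$, with exponents that depend on the data. Such entries do not affect predictions. But

$$B(x,\alpha^{w})=\log(1/\alpha)\sum_i w_ix_i+\sum_i(x_i\log x_i-x_i)+\text{const},$$

so in the next training run the exponents become the weights of a weighted $\ell^1$-norm. The error of one run thus enters the leading term of the next.

We follow this effect along a sequence of *tasks* $(A_t,A_tx^\circ)$ with a common sparse target $x^\circ$. Fix a *schedule* $c_1=1$, $c_2,c_3,\ldots\ge0$, and let

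$$x_0:=\mathbb 1,\qquad x_t:=\operatorname*{arg\,min}_{x\ge0:\,A_tx=A_tx^\circ}B(x,\alpha^{c_t}x_{t-1}).\tag{I.1}$$

In words, before task $t$ the model is multiplied by $\alpha^{c_t}$, and gradient flow is then run to convergence on that task alone. The choice $c_t=0$ for $t\ge2$ is plain sequential training, which we call the *warm start*. The *square-root schedule* is $c_t=\sqrt t-\sqrt{t-1}$.

For Gaussian tasks, we derive the exact high-dimensional limit of (I.1) as $\alpha\to0$. From it we obtain the smallest task size at which the warm start recovers $x^\circ$. We also obtain matching upper and lower bounds on the total number of samples for both schedules.

Sequential training of a linear model amounts to successive orthogonal projections [6], which cannot exploit sparsity. Successive Bregman projections go back to [7]. Recent work treats continual learning with explicit regularization in homogeneous networks [8] and in diagonal networks for classification [9]. A single fine-tuning stage of a diagonal network is analyzed in [10]. Exponents of small weights have been used to describe one training run [11], [12]. That warm-started networks lose their ability to learn, and that shrinking the weights helps, was observed empirically in [13], [14]. Our results quantify both effects in a solvable model.

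Scalar recursions for other algorithms with a fresh batch in each step appear in [15]–[17]. Our derivation uses Gordon's theorem [18] to locate an empirical distribution, in the spirit of [19], and the standard distance bound for Gaussian widths [20]. To our knowledge, the thresholds below are the first for (I.1).

## II. Main Results

We work under the following assumptions.

**Assumption II.1.** Let $m\in(0,1]$. The schedule is fixed, $d\to\infty$, and

(a) $N/d\to\delta\in(0,1/2)$, and $\alpha=\alpha_d\to0$ at an arbitrary rate;

(b) $x^\circ$ is deterministic with entries in $\{0\}\cup[m,1]$, and their empirical distribution converges to the law of a random variable $X$ with $\varepsilon:=\mathbb P(X>0)\in(0,1)$;

(c) the matrices $A_t\in\mathbb R^{N\times d}$ are independent with i.i.d. standard normal entries.

Thus the support $\mathcal S$ of $x^\circ$ has $s\sim\varepsilon d$ elements. We use the normalized inner product $\langle p,q\rangle:=\frac1d\sum_ip_iq_i$ and its norm $\|\cdot\|$, so that $\|x_t-x^\circ\|^2$ is the normalized test error. We write $(p,q)\Rightarrow(P,Q)$ if the empirical distribution of the pairs $(p_i,q_i)$ converges to the law of $(P,Q)$ in the 2-Wasserstein distance. For fixed $t$, the vector $x_t$ is positive with probability tending to one, and we define its exponents by $x_t=\alpha^{w_t}$.

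The limit is described by a scalar recursion. Let $G_1,G_2,\ldots$ be standard normal variables, independent of each other and of $X$, and let $W_0:=0$. Given $W_{t-1}$, put $V_t:=W_{t-1}+c_t$ and

$$\psi_t(\eta):=\mathbb E\big[(G_t-V_t/\eta)^2;X>0\big]+\mathbb E\big[(G_t-V_t/\eta)_+^2;X=0\big],\qquad \delta_t:=\inf_{\eta>0}\psi_t(\eta).$$

If $\delta\ge\delta_t$, stop and set $T_*:=t$. Otherwise, let

$$\begin{aligned}H_t&:=\max(G_t-V_t/\eta_t,\,-a_tX),\\ X_t&:=X+H_t/a_t,\\ W_t&:=(V_t-\eta_tG_t-a_t\eta_tX)_+,\end{aligned}\tag{II.1}$$

where the numbers $a_t,\eta_t\in(0,\infty)$ solve

$$\mathbb EH_t^2=\delta,\qquad\mathbb P(W_t=0)=\delta.\tag{II.2}$$

Lemma III.1 provides a solution, and the proof of Theorem II.2 shows that it is unique. If the recursion never stops, set $T_*:=\infty$. The number $\delta_1$ is the Donoho–Tanner threshold of non-negative $\ell^1$-minimization. It satisfies $\delta_1\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$ [21].

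Our first result shows that $T_*$ is the first task after which the test error vanishes.

**Theorem II.2.** *Let Assumption II.1 hold and fix $t$.*

*(a) **Before recovery.** If $t<T_*$, then $(x^\circ,x_t)\Rightarrow(X,X_t)$ and $(x^\circ,w_t)\Rightarrow(X,W_t)$ in probability. In particular,*
$$\|x_t-x^\circ\|^2\to\delta/a_t^2>0.$$

*(b) **Recovery.** If $t=T_*$, then $\|x_t-x^\circ\|\to0$ in probability. If moreover $\delta\neq\delta_t$, there are constants $C,\vartheta>0$ such that, with probability tending to one,*
$$\|x_t-x^\circ\|\le C\alpha^{\vartheta}.\tag{II.3}$$
*In that case, (II.3) also holds after every fixed later task if no further shrinking takes place.*

The warm start succeeds as soon as a task has more samples than the target has non-zero entries.

**Theorem II.3.** *For the warm start, $T_*<\infty$ if and only if $\delta>\varepsilon$.*

To count the samples, put

$$\kappa:=\delta/\varepsilon,\qquad\Lambda:=2\log(1/\varepsilon).$$

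Sequential training uses $\kappa T_*$ samples per non-zero entry. Joint training is the case of one large task, and it needs $(1+o(1))\Lambda$ samples per non-zero entry.

**Theorem II.4.** *Let $m\in(0,1]$ and $\theta\in(0,1)$. There are $c,C>0$ with the following property. For every $\iota\in(0,1)$, all sufficiently small $\varepsilon$, and*
$$(\log\Lambda)^3\le\kappa\le\theta\Lambda,$$
*the following statements hold.*

*(a) **Lower bound.** Every schedule satisfies $\kappa T_*>(1-\iota)\Lambda$.*

*(b) **Upper bound.** The square-root schedule satisfies*
$$T_*\le\Big\lceil\frac{(1+\iota)\Lambda}{m^2\kappa}\Big\rceil.$$

*(c) **Warm start.** The warm start satisfies $c\Lambda^2<\kappa T_*\le C\Lambda^2$.*

*(d) **No visible progress.** Let $m=1$. Then $\mathbb P(X_t>0\mid X>0)\le\iota$ whenever $\kappa t\le(1-\iota)\Lambda$. For the warm start, this also holds whenever $\kappa t\le c\Lambda^2$.*

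Some comments on these results are in order.

**Remark.** For $m=1$, parts (a) and (b) say that the square-root schedule needs as many samples as joint training, up to a factor $1+o(1)$ and one task. By (d), until shortly before that point the predictor misses almost the entire support, and its test error is at least $1-\iota$ times that of the zero predictor. Every task even starts from a model that tends to zero. The evidence is kept in the exponents of the vanishing entries. By (II.1), each exponent follows Lindley's recursion for the waiting time in a queue [22], and training adds a downward drift exactly on the support.

**Remark.** The root mean square change of the exponents during task $t$ converges to $\eta_t\sqrt{1-\delta}$. For the warm start, we prove $\eta_1\sim\Lambda^{-1/2}$, whereas $\eta_t\asymp\Lambda^{-1}t^{-1/2}$ for $2\le t<T_*$. Interpolating the first task brings many irrelevant weights close to activation. Later tasks are fitted with these weights, and the exponents hardly move. The square-root schedule keeps $\eta_t\sim\Lambda^{-1/2}$.

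**Remark.** Since $\alpha_d\to0$ may be arbitrarily slow, the initialization need not be small in terms of $d$. The order of the other limits matters: $t$ is fixed while $d\to\infty$ and $\alpha\to0$, and only then does $\varepsilon$ tend to zero. We do not treat label noise, and we do not determine the constant in (c).

## III. Proofs

### A. Technical preliminaries

We use Gordon's escape theorem [18] in the following form. Let $K$ be a uniformly random subspace of $\mathbb R^d$ of codimension $(\gamma+o(1))d$, where $\gamma\in(0,1)$, and let $g$ be a standard normal vector. If deterministic sets $\mathcal T_d\subset\mathbb R^d\setminus\{0\}$ satisfy

$$\limsup_{d\to\infty}\ \mathbb E\sup_{h\in\mathcal T_d}\frac{\langle g,h\rangle}{\|h\|}<\sqrt\gamma,$$

then $\mathbb P(K\cap\mathcal T_d\neq\emptyset)\to0$.

The next two lemmas are proved in Section III-E.

**Lemma III.1.** *Let $t\le T_*$ be finite. Then $\delta_t>\varepsilon$. If $\delta<\delta_t$, then (II.2) has a solution. If $\delta\ge\delta_t$, then $\psi_t$ attains its infimum.*

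**Lemma III.2.** *Let $K$ be as above, and let $(p,q)\Rightarrow(P,Q)$ be deterministic. Let $G$ be standard normal and independent of $(P,Q)$. Let $Y=Y(P,Q,G)$, where the function $Y$ is continuous with at most linear growth on a closed set containing all $\{(p_i,q_i)\}\times\mathbb R$. Assume that*

$$M:=Q-G+Y\ge0,\qquad\mathbb EY^2=\mathbb EGY=\gamma,\qquad\mathbb P(Y<0)>0.$$

*Assume also that there is exactly one $\lambda\ge0$ for which $P^*:=P+\lambda Y$ satisfies $P^*\ge0$ and $MP^*=0$ almost surely. Let $p'\in p+K$ be random with $\|p'_-\|\to0$ in probability. Then:*

*(i) $\langle q,p'\rangle\ge\mathbb EQP^*-o_{\mathbb P}(1)$.*

*(ii) If $\langle q,p'\rangle\le\mathbb EQP^*+o_{\mathbb P}(1)$, then $(p,q,p')\Rightarrow(P,Q,P^*)$ in probability.*

We also record some identities for $t<T_*$. Let $\mathbb E_0,\mathbb P_0$ and $\mathbb E_1,\mathbb P_1$ denote conditioning on $X=0$ and on $X>0$, respectively. Put

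$$U_t:=V_t/\eta_t,\quad Z_t:=G_t-H_t,\quad C_t:=\sum_{k\le t}c_k,\quad S_t:=\sum_{k\le t}\eta_kG_k,\quad\sigma_t^2:=\sum_{k\le t}\eta_k^2.$$

By (II.1), we have $V_t-W_t=\eta_tZ_t$ and $X_tW_t=0$. Gaussian integration by parts gives $\mathbb EG_tH_t=\mathbb P(W_t=0)=\delta$. Hence $\mathbb EH_tZ_t=0$, that is, $\mathbb E(X_t-X)(V_t-W_t)=0$. Therefore,

$$\mathbb EV_tX_t+\mathbb EXW_t=\mathbb EXV_t.\tag{III.1}$$

Unrolling (II.1) yields

$$W_t=\max_{0\le j\le t}\ \sum_{k=j+1}^t(c_k-\eta_kG_k-a_k\eta_kX).\tag{III.2}$$

Finally, let

$$\Gamma_t:=\mathbb E[H_tZ_t;X=0]=(1-\varepsilon)\,\mathbb E_0\big[U_t(G_t-U_t)_+\big].$$

The product $H_tZ_t$ is negative only if $0<Z_t\le U_t$ and $G_t-U_t\le H_t<0$. Thus $-H_tZ_t\le U_t(U_t+|G_t|)$. Moreover, integration by parts gives $\Gamma_t\le\delta-\mathbb E[H_t^2;X=0]$. Together with $\mathbb EH_tZ_t=0$ and $\mathbb EH_t^2=\delta$, these facts imply

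$$\Gamma_t\le\varepsilon\,\mathbb E_1[U_t^2+U_t],\qquad\Gamma_t\le\varepsilon\,\mathbb E_1H_t^2\le\varepsilon(1+a_t^2).\tag{III.3}$$

### B. Proof of the limit theorem

*Proof of Theorem II.2(a).* Let $L:=\log(1/\alpha)$ and $v_t:=w_{t-1}+c_t\mathbb 1$. Since $\delta<1/2$, Wendel's theorem [23] shows that $\ker A_t$ contains a positive vector with probability tending to one. We work on this event for the finitely many tasks under consideration. Then $x_t>0$, because $x\log x$ has slope $-\infty$ at zero. The optimality conditions of (I.1) read

$$x_t-x^\circ\in\ker A_t,\qquad w_t-v_t\in(\ker A_t)^\perp.$$

Since $-x\log x\le1$, orthogonality gives

$$\langle v_t,x_t\rangle+\langle x^\circ,w_t\rangle=\langle x^\circ,v_t\rangle+\langle x_t,w_t\rangle\le\langle x^\circ,v_t\rangle+1/L.\tag{III.4}$$

For every positive $\bar x$ with $\log\bar x-\log x_t\in(\ker A_t)^\perp$, orthogonality also gives

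$$B(x^\circ,x_t)=B(x^\circ,\bar x)-B(x_t,\bar x)\le B(x^\circ,\bar x).\tag{III.5}$$

Taking $\bar x=\alpha^{c_t}x_{t-1}$ and iterating, we obtain $B(x^\circ,x_t)\le d(1+C_tL)$. On the other hand, $B(x^\circ,x)\ge\sum_i(x_i/2-x_i^\circ\log2)$. Hence $\langle\mathbb 1,x_t\rangle=O(L)$. As $\log^2x\le x$ for $x\ge1$, we infer that

$$\|(w_t)_-\|^2\le\langle\mathbb 1,x_t\rangle/L^2\to0.\tag{III.6}$$

We now argue by induction on $t$. The matrix $A_t$ is independent of $v_t$. By conditioning and passing to subsequences, we may assume that $v_t$ is deterministic and $(x^\circ,v_t)\Rightarrow(X,V_t)$. We apply Lemma III.2 twice.

First, take $K=\ker A_t$, $\gamma=\delta$, $(p,q,p')=(x^\circ,v_t/\eta_t,x_t)$, $G=G_t$ and $Y=H_t$. Then $M=W_t/\eta_t$. On the event $\{X>0,W_t>0\}$, which has positive probability, we have $Y=-a_tX<0$. Thus the only admissible $\lambda$ is $1/a_t$, and $P^*=X_t$.

Second, take $K=(\ker A_t)^\perp$, $\gamma=1-\delta$, $(p,q,p')=(v_t,a_tx^\circ,w_t)$, $G=-G_t$ and $Y=-Z_t$. Then $\mathbb EY^2=\mathbb EGY=1-\delta$ and $M=a_tX_t$. On the event $\{V_t>0,X_t>0\}$, which has positive probability, we have $Y=-V_t/\eta_t<0$. Thus the only admissible $\lambda$ is $\eta_t$, and $P^*=W_t$. The condition on $p'_-$ is (III.6).

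Part (i) of the lemma now gives

$$\langle v_t,x_t\rangle\ge\mathbb EV_tX_t-o_{\mathbb P}(1),\qquad\langle x^\circ,w_t\rangle\ge\mathbb EXW_t-o_{\mathbb P}(1).$$

By (III.1) and (III.4), both inequalities are asymptotic equalities. Part (ii) therefore applies in both cases and proves the claim. The limits $\delta/a_t^2$ of $\|x_t-x^\circ\|^2$ and $(1-\delta)\eta_t^2$ of $\|w_t-v_t\|^2$ determine $a_t$ and $\eta_t$. Hence the solution of (II.2) is unique. □

*Proof of Theorem II.2(b).* Let $t=T_*$, and let $\eta$ minimize $\psi_t$.

Suppose first that $\delta=\delta_t$. Put $Y:=G_t-V_t/\eta$ on $\{X>0\}$ and $Y:=(G_t-V_t/\eta)_+$ on $\{X=0\}$. Then $\mathbb EY^2=\delta$. The equation $\psi_t'(\eta)=0$ gives $\mathbb EYV_t=0$, and hence $\mathbb EG_tY=\delta$.

We use Lemma III.2 with $K=\ker A_t$ and $(p,q,p')=(x^\circ,v_t/\eta,x_t)$. On $\{X>0\}$, we have $M=0$ and $Y$ is unbounded below. Thus $\lambda=0$ and $P^*=X$. By (III.4) and (III.6), $\langle v_t,x_t\rangle\le\mathbb EV_tX+o_{\mathbb P}(1)$. Part (ii) yields $\|x_t-x^\circ\|\to0$.

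Now suppose that $\delta>\delta_t$. For $\vartheta>0$, consider the polyhedron

$$\mathcal C:=\big\{z:\ z_i=v_{t,i}+\log(x_i^\circ)/L\ \text{ for }i\in\mathcal S,\quad z_i\le v_{t,i}-\vartheta\ \text{ for }i\notin\mathcal S\big\}.$$

The quantity $\mathbb E\inf_{z\in\mathcal C}\|g-z/\eta\|^2$ converges as $d\to\infty$, and its limit tends to $\psi_t(\eta)$ as $\vartheta\downarrow0$. Fix $\vartheta$ such that this limit is less than $\delta$.

If $\langle z,h\rangle\le0$ for all $z\in\mathcal C$, then $\langle g,h\rangle\le\|h\|\inf_{z\in\mathcal C}\|g-z/\eta\|$. By Gordon's theorem, with probability tending to one, $\ker A_t$ contains no such $h\neq0$. Disjoint polyhedra can be strictly separated, so there exists $z\in\mathcal C\cap(\ker A_t)^\perp$. (For $t=1$, this is a dual certificate, and $\vartheta$ plays the role of $1-\varrho$ in [4].)

The vector $\bar x:=\alpha^{v_t-z}$ equals $x^\circ$ on $\mathcal S$ and is at most $\alpha^\vartheta$ elsewhere. Hence (III.5) gives

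$$\sum_{i\notin\mathcal S}x_{t,i}\le B(x^\circ,x_t)\le B(x^\circ,\bar x)\le d\alpha^\vartheta.\tag{III.7}$$

It remains to control the entries in $\mathcal S$. For all $R>0$ and $h\in\mathbb R^d$, we have

$$\langle g,h\rangle\le\big(\|g\mathbb 1_{\mathcal S}\|+\|g\mathbb 1_{|g|>R}\|\big)\|h\|+\frac Rd\sum_{i\notin\mathcal S}|h_i|.$$

Recall that $\varepsilon<\delta_t<\delta$, and choose first $R$ and then $C$ large. Gordon's theorem shows that, with probability tending to one, $\|h\|\le\frac Cd\sum_{i\notin\mathcal S}|h_i|$ for all $h\in\ker A_t$. Together with (III.7), this proves (II.3). Without further shrinking, $B(x^\circ,x_t)$ is non-increasing by (III.5), so the last step also applies to later tasks. □

### C. Proof of the threshold for the task size

*Proof of Theorem II.3.* If $\delta\le\varepsilon$, then $T_*=\infty$ by Lemma III.1. Now let $\delta>\varepsilon$, and suppose that $T_*=\infty$. By (II.2) and (III.2), for every $t$,

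$$\delta-\varepsilon\le\mathbb P_0(W_t=0)\le\mathbb P(S_t-S_j\ge0\text{ for all }j<t).\tag{III.8}$$

We claim that $\sigma_t\to\infty$ and $\limsup_t\eta_t/\sigma_t>0$. If $\sigma_t$ is bounded, then the positive numbers $\sigma_\infty^2-\sigma_j^2$ accumulate at zero. If $\sigma_t\to\infty$ and $\eta_t/\sigma_t\to0$, then the numbers $1-\sigma_j^2/\sigma_t^2$, $j<t$, become dense in $[0,1]$. In either case, for every $n$ and all large $t$, we can choose $n$ of the variances $\sigma_t^2-\sigma_j^2$ such that consecutive ones differ by a factor of at least $4$.

The corresponding sums $S_t-S_j$ are distributed as a Brownian motion at these times. The signs of the $i$th and the $k$th sum have correlation at most $\frac2\pi\arcsin2^{-|i-k|}\le2^{-|i-k|}$. By Chebyshev's inequality, all $n$ signs are positive with probability at most $3/n$. This contradicts (III.8) and proves the claim.

Pass to a subsequence along which $\eta_t/\sigma_t$ is bounded away from zero. By (III.2), we have $V_t\le1+2\max_{j<t}|S_j|$. Doob's inequality shows that $U_t$ is bounded in $L^4$. By (III.1), $\mathbb EXW_t$ is non-increasing for $t\ge 1$, so $\mathbb E_1V_t$ is bounded. Since $\eta_t\to\infty$, we obtain $\mathbb E_1U_t\to0$, and hence $\mathbb E_1U_t^2\to0$.

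Now (III.3) gives $\mathbb E_0[U_t(G_t-U_t)_+]\to0$. As $U_t$ is tight and independent of $G_t$, it tends to zero in probability on $\{X=0\}$ as well. Therefore,

$$\delta=\mathbb P(W_t=0)\ge\mathbb P(G_t\ge U_t)\to1/2,$$

which contradicts $\delta<1/2$. □

### D. Proof of the sample bounds

In this subsection, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $t\le\Lambda^3$. Positive constants $c_1',c_2',\ldots$ and constants implied by $O(\cdot)$ or $\asymp$ do not depend on $\varepsilon$, $\kappa$ or $t$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We will use that

$$\mathbb E\xi_+^2\le v\,e^{-\mu^2/(2v)}\qquad\text{for }\xi\sim\mathcal N(-\mu,v),\ \mu\ge0.\tag{III.9}$$

Put $\bar\pi:=\delta/(1-\varepsilon)$ and $\pi_t:=\mathbb P_0(W_t=0)$. On $\{X=0\}$, the event $W_t=0$ implies $S_t\ge C_t$. The latter event implies $W_k=0$ for some $1\le k\le t$. Together with (II.2), this gives, for $t<T_*$,

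$$(1-1/\kappa)\bar\pi\le\pi_t\le\bar\pi,\qquad\pi_t\le\Phi(-C_t/\sigma_t)\le t\bar\pi.\tag{III.10}$$

Furthermore, $\mathbb E_1Z_k=-\mathbb E_1H_k\le\sqrt\kappa$ by (II.2). Hence

$$\mathbb E_1W_t\ge C_t-\sqrt\kappa\sum_{k\le t}\eta_k.\tag{III.11}$$

If $T:=T_*$ is finite, let $\eta_T$ be a minimizer of $\psi_T$, and define $S_T$ and $\sigma_T$ accordingly. From $\psi_T(\eta_T)\le\delta$, we obtain $\mathbb E_1V_T\le\sqrt\kappa\,\eta_T$ and $\mathbb P_0(\eta_TG_T-V_T>\eta_T)\le\bar\pi$. Arguing as above, we get

$$C_T\le\sqrt\kappa\sum_{k\le T}\eta_k,\qquad\Phi(-C_T/\sigma_T-1)\le\mathbb P(S_T>C_T+\eta_T)\le T\bar\pi.\tag{III.12}$$

Since $2\log(1/(t\bar\pi))=(1+o(1))\Lambda$, inequalities (III.10) and (III.12) imply

$$\sigma_t\le(1+o(1))\,C_t/\sqrt\Lambda\qquad\text{for }t\le\min(T_*,\Lambda^3).\tag{III.13}$$

We begin with the lower bound.

*Proof of Theorem II.4(a).* We may assume that $T=T_*\le\Lambda^3$. By (III.12) and the Cauchy–Schwarz inequality, $C_T\le\sqrt{\kappa T}\,\sigma_T$. Now (III.13) gives $\kappa T\ge(1-o(1))\Lambda$. □

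*Proof of Theorem II.4(b).* Let $T:=\lceil(1+\iota)\Lambda/(m^2\kappa)\rceil$, and suppose that $T<T_*$. Our assumption on $\kappa$ ensures that $T\log^2(2T)=o(\Lambda)$.

We first determine $\eta_t$ for $t\le T$. Define $r_t:=\sqrt t/\sigma_t$, and define $r$ by $\Phi(-r)=\bar\pi$. Then $r^2\sim\Lambda$. The function $-\log\Phi(-u)-u^2/2$ is increasing, so (III.10) gives $r_t^2=r^2+O(\log(2t))$. Consequently,

$$\eta_t^2=\sigma_t^2-\sigma_{t-1}^2=\frac{1+O(t\log(2t)/\Lambda)}{r^2}=\frac{1+o(1)}\Lambda.$$

On $\{X=0\}$, we have $0\le\eta_tH_t\le(S_t-C_t)_+$. Using (III.10) and $\Phi(-r_t-u)\le e^{-r_tu}\Phi(-r_t)$, we obtain

$$\mathbb P_0(\eta_tH_t>u)\le\bar\pi\min\big(1,\,te^{-r_tu/\sigma_t}\big),\qquad u\ge0.$$

Integration yields $\mathbb E_0H_t^2=O(\bar\pi\,t\log^2(2t)/\Lambda)=o(\delta)$. By (II.2) and (III.3), it follows that

$$\mathbb E_1H_t^2=(1-o(1))\kappa,\qquad a_t\ge(1-o(1))\sqrt\kappa.\tag{III.14}$$

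Let $\beta:=m\sqrt{\kappa/\Lambda}$, and define $\chi>0$ by $1-2\chi=(1+\iota)^{-1/2}$. On $\{X>0\}$, we have $a_k\eta_kX\ge(1-\chi)\beta$ for $k\le T$. In addition,

$$C_T-C_j\le(T-j)/\sqrt T\le(T-j)(1-2\chi)\beta.$$

Inserting both bounds into (III.2), with $n=T-1-j$, we find on $\{X>0\}$ that

$$V_T\le(1-2\chi)\beta+\max_{0\le n<T}\big(S_{T-1-n}-S_{T-1}-n\chi\beta\big).$$

By (III.9), the second moment of the maximum is at most

$$\sum_{n\ge1}\frac{2n}\Lambda\,e^{-n\chi^2m^2\kappa/4}=o(\beta^2).$$

Since $|H_T|\le|G_T|+V_T/\eta_T$, we conclude that $(\mathbb E_1H_T^2)^{1/2}\le(1-2\chi+o(1))\sqrt\kappa$. This contradicts (III.14). □

The analysis of the warm start rests on the following lemma, which quantifies how training slows down.

**Lemma III.3.** *For the warm start, $T_*\ge2$ and $\eta_1^2\sim1/\Lambda$. For $2\le t<T_*$ with $t\le\Lambda^3$, we have*

$$\eta_t\asymp\frac1{\Lambda\sqrt t},\qquad\Gamma_t\ge c_1'\delta.$$

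*Proof.* Since $\kappa\le\theta\Lambda$, part (a) gives $T_*\ge2$. The equation $\Phi(-1/\eta_1)=\pi_1$ yields $\eta_1^2\sim1/\Lambda$. By (III.13), we then have $\sigma_t^2\sim1/\Lambda$ throughout.

We compare $F_t(r):=\mathbb P_0(W_t\le r)$ with the distribution function of a reflected Brownian motion started at $1$, extended as an odd function:

$$f_t(r):=\Phi\Big(\frac{r-1}{\sigma_t}\Big)-\Phi\Big(\frac{-r-1}{\sigma_t}\Big).$$

Its derivative is

$$f_t'(r)=D_t\,e^{-r^2/(2\sigma_t^2)}\cosh(r/\sigma_t^2),\qquad D_t:=\frac{2\varphi(1/\sigma_t)}{\sigma_t}.$$

Thus $f_t$ is increasing. It is convex on $[0,1/2]$, since $\tanh(r/\sigma_t^2)\ge r$ there. With $G$ standard normal, let $\omega_t:=\mathbb Ef_{t-1}(\eta_t|G|)$.

*Step 1: comparison.* For $r\ge0$, we have $F_t(r)=\mathbb E[F_{t-1}(r+\eta_tG);\,r+\eta_tG\ge0]$ and $f_t(r)=\mathbb Ef_{t-1}(r+\eta_tG)$. Hence $e_t:=F_t-f_t$ satisfies

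$$e_t(r)=\mathbb E\big[e_{t-1}(r+\eta_tG);\,r+\eta_tG\ge0\big]+\mathbb E\big[f_{t-1}(-r-\eta_tG);\,r+\eta_tG<0\big].$$

The overshoot of a standard normal variable over a non-negative level is stochastically smaller than $|G|$. The second term therefore lies between $0$ and $\omega_t\,\mathbb P(r+\eta_tG<0)$. Since $0\le e_1\le\bar\pi$, induction gives

$$0\le e_t\le\max(\bar\pi,\omega_2,\ldots,\omega_t)\quad\text{on }[0,\infty).\tag{III.15}$$

*Step 2: bounds on $\omega_t$.* We have $2\pi_t=\mathbb EF_{t-1}(\eta_t|G|)\ge\omega_t$. As $\mathbb P(|G|>1)>2/7$, it follows that $f_{t-1}(\eta_t)\le7\bar\pi$. By convexity,

$$f_{t-1}(\eta_tu)\le7\bar\pi u\qquad\text{for }0\le u\le1.\tag{III.16}$$

Next, we use $F_{t-1}\ge\max(\pi_{t-1},f_{t-1})$. On the event $|G|\le1/14$, whose probability exceeds $0.056$, we have $f_{t-1}(\eta_t|G|)\le\bar\pi/2$. Hence $2\pi_t\ge\omega_t+\bar\pi/40$. By (III.15),

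$$F_t\le f_t+(2-\tfrac1{40})\bar\pi\quad\text{on }[0,\infty).\tag{III.17}$$

Applied at time $t-1$, this gives $2\pi_t\le\omega_t+(2-\frac1{40})\bar\pi$. We conclude that $\omega_t\ge\bar\pi/50$.

*Step 3: the step sizes.* By (III.16), $D_{t-1}\eta_t\le7\bar\pi$. The sequence $D_t$ is increasing and $D_1\sim2\Lambda\bar\pi$, so $\eta_t\le4/\Lambda$. Thus $\eta_t/\sigma_{t-1}^2$ is bounded, and

$$\omega_t\le D_{t-1}\sigma_{t-1}^2\,\mathbb E\sinh\big(\eta_t|G|/\sigma_{t-1}^2\big)=O(D_{t-1}\eta_t).$$

With Step 2, we get $\eta_t\asymp\bar\pi/D_{t-1}$. The formula for $D_t$ gives $\log(D_t/D_{t-1})\asymp\Lambda^2\eta_t^2$, which is bounded. Therefore,

$$D_t^2-D_{t-1}^2\asymp D_{t-1}^2\Lambda^2\eta_t^2\asymp\Lambda^2\bar\pi^2.$$

Summation yields $D_t\asymp\Lambda\bar\pi\sqrt t$, which proves the claim on $\eta_t$.

*Step 4: the bound on $\Gamma_t$.* By (III.16) and (III.17), $\mathbb P_0(U_t\le10^{-3})\le1.982\,\bar\pi$. Hence

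$$\mathbb P_0(G_t\ge U_t>10^{-3})\ge\pi_t-0.991\,\bar\pi\ge\bar\pi/200.$$

The function $u\,\mathbb E(G-u)_+/\mathbb P(G\ge u)$ is positive and continuous on $[10^{-3},\infty)$, and it tends to $1$ at infinity. It is therefore bounded away from zero, which gives $\Gamma_t\ge c_1'\delta$. □

*Proof of Theorem II.4(c).* By Lemma III.3, for $t<T_*$ with $t\le\Lambda^3$,

$$\sqrt\kappa\sum_{k\le t}\eta_k\le\sqrt\theta+o(1)+O(\sqrt{\kappa t}/\Lambda).\tag{III.18}$$

For the lower bound, we may assume that $T=T_*\le\Lambda^3$. By (III.13), $\eta_T^2\le\sigma_T^2-\eta_1^2=o(1/\Lambda)$. Hence $\sqrt\kappa\,\eta_T=o(1)$. Now (III.12) and (III.18) give $1-\sqrt\theta-o(1)\le O(\sqrt{\kappa T}/\Lambda)$, as required.

For the upper bound, let $T:=\lceil R\Lambda^2/\kappa\rceil$ with a large constant $R$, and suppose that $T<T_*$. By (III.3) and Lemma III.3, $a_k\ge c_2'\sqrt\kappa$ for $2\le k\le T$. We bound $V_T=W_{T-1}$ term by term in (III.2), conditionally on $X\ge m$.

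For $j\ge1$, the sum has $n=T-1-j$ terms, and its mean is at most $-c_3'\sqrt\kappa\,n\eta_T$. Its variance is

$$O\Big(\eta_T^2\sum_{k=T-n}^{T-1}\frac Tk\Big)=O\big(\eta_T^2\,n\log(2n)\big).$$

For $j=0$, the mean is at most $1-c_4'\sqrt{\kappa T}/\Lambda\le-1$ if $R$ is large, and the variance is at most $2/\Lambda$. By (III.9),

$$\mathbb E_1V_T^2\le e^{-\Lambda/4}+O(\eta_T^2)\sum_{n\ge1}n\log(2n)\,e^{-c_5'\kappa n/\log(2n)}=O(\eta_T^2).$$

The first inequality in (III.3) now gives $\Gamma_T=O(\varepsilon)$. Since $\kappa\to\infty$, this contradicts $\Gamma_T\ge c_1'\kappa\varepsilon$. □

*Proof of Theorem II.4(d).* In both ranges, $t<T_*$ by (a) and (c). Moreover, $\mathbb E_1W_t\ge c_6'C_t$ by (III.11). In the first range, this follows from the Cauchy–Schwarz inequality and (III.13). In the second, it follows from (III.18) after decreasing $c$.

For $m=1$ and $X>0$, formula (III.2) expresses $W_t$ as a $\sigma_t$-Lipschitz function of $G_1,\ldots,G_t$. Its variance is thus at most $\sigma_t^2$. Chebyshev's inequality and (III.13) yield

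$$\mathbb P_1(X_t>0)\le\mathbb P_1(W_t=0)=O(1/\Lambda).\qquad\square$$

### E. Proofs of the preliminary lemmas

*Proof of Lemma III.1.* Drop the index $t$ on the random variables and put $\zeta:=1/\eta$. The previous step of the recursion, or $V_1=1$, gives $\mathbb P(V=0)\le\delta$ and $\mathbb P(X>0,V>0)>0$.

As a function of $\zeta\ge0$, the quantity $\psi_t$ is continuous and larger than $\varepsilon$. It equals $(1+\varepsilon)/2>\delta$ at zero and tends to infinity as $\zeta\to\infty$. This proves the first and the last claim.

Now let $\delta<\delta_t$ and $H:=\max(G-\zeta V,-aX)$. Since $\mathbb P(V=0)/2<\delta<1/2$, there is $\zeta_0>0$ with $\mathbb E(G-\zeta_0V)_+^2=\delta$. For $\zeta\ge\zeta_0$, the quantity $\mathbb EH^2$ is continuous and strictly increasing in $a$. It is at most $\delta$ at $a=0$ and tends to $\psi_t(1/\zeta)>\delta$ as $a\to\infty$. Thus $\mathbb EH^2=\delta$ defines a continuous function $a(\zeta)$, which vanishes only at $\zeta_0$.

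It remains to solve $\mathbb P(G+a(\zeta)X\ge\zeta V)=\delta$. At $\zeta_0$, this probability equals $\mathbb EG(G-\zeta_0V)_+>\delta$. As $\zeta\to\infty$, Fatou's lemma on $\{X>0,V>0\}$ shows that $a(\zeta)$ stays below some $\bar a<\infty$. The upper limit of the probability is then at most $\mathbb P(V=0)\Phi(\bar a)<\delta$. The intermediate value theorem completes the proof. □

*Proof of Lemma III.2.* Fix $\iota>0$ and a sequence $\iota_d\to0$. Let $\mathcal B_d$ be the set of all $p'\in\mathbb R^d$ such that

- $\|p'_-\|\le\iota_d$ and $\langle q,p'\rangle\le\mathbb EQP^*+\iota_d$, and
- the empirical distribution of $(p,q,p')$ has Wasserstein distance at least $\iota$ from the law of $(P,Q,P^*)$.

We show that $p+K$ misses $\mathcal B_d$ with probability tending to one. Choosing $\iota_d$ to decrease slowly then gives (ii). It also gives (i), because $\langle q,p'\rangle$ is a continuous function of the empirical distribution.

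Let $g$ be any sequence of vectors with $(p,q,g)\Rightarrow(P,Q,G)$. We claim that no subsequence admits points $p'=p+h\in\mathcal B_d$ with

$$\langle g,h\rangle\ge(\sqrt\gamma-o(1))\|h\|.\tag{III.19}$$

Suppose otherwise. Put $y_i:=Y(p_i,q_i,g_i)$, $b:=q-g+y$ and $\mu:=\|h\|/\|y\|$. Our assumptions imply $\mathbb EQP^*=\mathbb E(G-Y)P$. Hence

$$\langle b,p'\rangle+\langle g-y,h\rangle=\langle q,p'\rangle-\langle g-y,p\rangle\le o(1).$$

Using (III.19) and $\|y\|\to\sqrt\gamma$, we obtain

$$\langle b,p'\rangle+\big(\|y\|\|h\|-\langle y,h\rangle\big)\le o(1+\mu).$$

The bracket is non-negative. The first term is at least $-o(1+\mu)$, since $\|b_-\|$ and $\|p'_-\|$ tend to zero. Thus both terms are $o(1+\mu)$. From

$$\|h-\mu y\|^2=2\mu\big(\|y\|\|h\|-\langle y,h\rangle\big),$$

we infer that $\|p'-p-\mu y\|=o(1+\mu)$.

If $\mu\to\infty$ along a subsequence, division by $\mu$ gives $\|y_-\|\to0$. This contradicts $\mathbb P(Y<0)>0$. We may therefore assume that $\mu\to\mu_\infty<\infty$. Then $P+\mu_\infty Y\ge0$ and $\mathbb EM(P+\mu_\infty Y)=0$, so $\mu_\infty=\lambda$. But this means $(p,q,p')\Rightarrow(P,Q,P^*)$, which contradicts $p'\in\mathcal B_d$. The claim follows.

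The case $h=0$ shows that $p\notin\mathcal B_d$ for large $d$. A standard normal vector $g$ satisfies $(p,q,g)\Rightarrow(P,Q,G)$ in probability. Moreover, $\sup_{h\in\mathcal B_d-p}\langle g,h\rangle/\|h\|$ concentrates around its mean, because it is $d^{-1/2}$-Lipschitz in $g$ for the Euclidean norm. By the claim, the upper limit of this mean is less than $\sqrt\gamma$. Gordon's theorem, applied to $\mathcal T_d=\mathcal B_d-p$, finishes the proof. □
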